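# A weight-dependent iteration bound for primal-dual path-following in the weighted determinant maximization problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the weighted determinant maximization problem with $n$ semidefinite blocks of total order $N$, at least one of which has weight zero. Tsuchiya and Xia proved that, from a point in the wide neighborhood of the extended central trajectory, the extended normalized duality gap can be reduced from $\mu^0$ to $\varepsilon\mu^0$ in $\mathcal O(N\log(1/\varepsilon)+N)$ iterations. We show that, with other targets for the Newton step, the same neighborhood, and any scaling in the commutative class,
$$\mathcal O\Big(\sqrt N+\int_{\varepsilon\mu^0}^{\mu^0}\sqrt{N(u)}\,\frac{du}{u}\Big)$$
iterations suffice, where $N(u)$ is the total order of the blocks of weight less than $u$. If intermediate iterates may leave the neighborhood, the bound improves to $\mathcal O(1+\rho^*)$, for an explicit function $\rho^*$ of the weights, the starting point and $\varepsilon$.

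For $\varepsilon$ below a constant depending on the neighborhood, we prove a lower bound for every weight vector and every such starting point. It applies to deterministic methods that access the constraints only through Newton systems and reach the same objective accuracy. It matches $\rho^*$ up to a constant factor when $\rho^*\ge n\log^2(N/\varepsilon)$, and up to a factor $\mathcal O(\log(N/\varepsilon))$ in all cases. We also prove the conjecture of Tsuchiya and Xia on their short-step algorithm.

## 1 Introduction

This paper concerns the weighted determinant maximization problem, in which a linear function minus a weighted sum of logarithmic determinants (logdets) is minimized under semidefinite constraints. We ask how the number of Newton steps needed to solve it depends on the weights.

The problem contains semidefinite programming (SDP) and the weighted analytic center problem. Applications with one logdet term are collected in [19], and several distinct weights arise in density estimation from histograms [18]. Tsuchiya and Xia [18] carried the primal-dual path-following framework over to this problem. Their main theorem bounds the iteration count of a long-step algorithm by $\mathcal O(\sqrt{G_\infty}N\log(1/\varepsilon)+N)$. Here $G_\infty$ is a condition number of the scalings, equal to $1$ for the Nesterov-Todd direction and $\mathcal O(N)$ for the HRVW/KSH/M direction. They conjectured that their short-step algorithm needs $\mathcal O(\sqrt N\log(1/\varepsilon))$ iterations.

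Square-root bounds are known for other algorithms. From a well-centered point they follow from the barrier theory of Nesterov and Nemirovskii [11]; for the weighted linear complementarity problem see Potra [13]. The closest precedent for our result is due to Vandenberghe, Boyd and Wu [19]. They treat one logdet term by a dual method whose bound, after centering, involves only the order of the unweighted constraint. In another direction, Lee and Sidford [5] and, for SDP, Song and Zhang [15] obtain bounds in terms of the number of linear constraints. We leave that number unrestricted.

We show that a block contributes to the cost of following the trajectory only while the path parameter exceeds its weight. We prove three results.

1. From any point of the wide neighborhood of [18], and with any scaling in the commutative class [8], the gap is reduced within the bound displayed in the abstract, without leaving the neighborhood (Theorem 1). The coefficient of $\log(1/\varepsilon)$ falls from $\sqrt{G_\infty}N$ to $\sqrt{N_0}$, where $N_0\ge1$ is the total order of the unweighted blocks. The remaining terms are bounded independently of $\varepsilon$. The algorithm differs from the long-step algorithm of [18] in its targets and step sizes.
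2. For small $\varepsilon$, a refinement $\rho^*$ of this bound is optimal, weight vector by weight vector, among deterministic methods that see the constraints only through Newton systems. The loss is a constant factor if $\rho^*\ge n\log^2(N/\varepsilon)$, and $\mathcal O(\log(N/\varepsilon))$ otherwise (Theorem 2).
3. The conjecture of [18] holds for their unmodified short-step algorithm (Theorem 3).

If all weights vanish, our upper bound is the classical one for SDP. The gain lies in the dependence on the weights.

The algorithm is a target-following method. This approach originates in linear programming [7, 4, 14] and has been developed further in [16, 2, 10]. Todd [17] proposed choosing the path of parameters by a metric that reflects the cost of following it, and our choice of targets is in that spirit. Nesterov and Todd [12] used Riemannian distance to bound the cost of short-step methods from below. Our lower bound places no restriction on step lengths. Its proof uses a resisting oracle in the sense of [9], and volumetric spanners [3, 1].

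In §2 we describe the problem and the algorithm and state the results. They are proved in §§3–5. Two technical proofs are deferred to the appendix.

## 2 The weighted determinant maximization problem and the main results

### 2.1 The problem

Let $\mathcal E=\mathcal S^{N_1}\times\dots\times\mathcal S^{N_n}$ be the space of block diagonal symmetric matrices, with the trace inner product $\bullet$, and let $N=\sum_iN_i$. Given weights $c_i\ge0$ and a surjective linear map $\mathcal A$, the problem is
$$\min\ f(X)=C\bullet X-\sum_{i:\,c_i>0}c_i\log\det X_i\quad\text{s.t.}\quad \mathcal AX=\mathbf b,\ \ X\succeq0. \tag{1}$$
Its optimal value is $f^*$. An *interior point* is a triple $(X,\mathbf y,Z)$ with $\mathcal AX=\mathbf b$, $\mathcal A^*\mathbf y+Z=C$ and $X,Z\succ0$.

We assume $N_0=\sum_{c_i=0}N_i\ge1$. The extended gap defined below needs this in order to tend to zero. It can be arranged by appending a scalar variable $x\ge0$ of cost $1$ that occurs in no constraint.

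Vectors in $\mathbb R^N$ are indexed by pairs $(i,j)$ with $j\le N_i$. Products, roots, maxima and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $\tau_i(q)=\min_jq_{ij}$ and $\tau(q)=\min_i\tau_i(q)$. A vector is *ordered* if it is nonincreasing within each block. Let $\lambda=\lambda(X,Z)$ be the ordered vector of eigenvalues of the $X_iZ_i$, and let $v=\sqrt\lambda$.

For weights $w_i\ge0$ put
$$\Gamma_w(X,Z)=\sum_{i,j}\Big(\lambda_{ij}-w_i-w_i\log\frac{\lambda_{ij}}{w_i}\Big)\ge0,$$
where the last term is zero if $w_i=0$. Up to a constant, $\Gamma_w$ equals $X\bullet Z-\sum_iw_i(\log\det X_i+\log\det Z_i)$. For an interior point and any feasible $X'$ we therefore have $f(X)-f(X')=\Gamma_c(X,Z)-\Gamma_c(X',Z)$. In particular $f(X)-f^*\le\Gamma_c(X,Z)$.

### 2.2 The central trajectory and its neighborhoods

For $u>0$ define
$$w(u)_{ij}=\max(c_i,u),\qquad t(u)=\sqrt{w(u)},\qquad N(u)=\sum_{c_i<u}N_i,\qquad \Lambda(u,u')=\int_u^{u'}\sqrt{N(s)}\,\frac{ds}{s}.$$
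The extended central trajectory of [18] consists of the interior points with $\lambda=w(u)$. If $X\bullet Z>\sum_ic_iN_i$, the extended normalized duality gap $\mu=\mu(X,Z)$ is the solution of $\sum_{i,j}w(\mu)_{ij}=X\bullet Z$. For $\gamma\in(0,1)$, the neighborhoods of [18] are the following sets of interior points:
$$\mathcal N_{-\infty}(\gamma)=\{\lambda\ge w(\mu)-\gamma\mu\},\qquad \mathcal N_F(\gamma)=\{\|\lambda-w(\mu)\|\le\gamma\mu\}.$$
We also write $\kappa=\sqrt{1-\gamma}$ and $Q_u(X,Z)=\sum_{i,j}(\lambda_{ij}-w(u)_{ij})^2/\lambda_{ij}$.

**Proposition 1** *The following hold.*

1. *If $u\le u'$, then $\log(u'/u)\le\Lambda(u,u')$ and $\|t(u')-t(u)\|\le\frac12\sqrt{u'}\,\Lambda(u,u')$.*
2. *On $\mathcal N_{-\infty}(\gamma)$ we have $v\ge\kappa t(\mu)$ and $\|v-t(\mu)\|^2\le2\gamma N\mu$.*
3. *$\Gamma_{w(u)}\le Q_u$ and $\Gamma_c\le Q_u+2uN(u)$.*

*Proof:* Part 1 follows from $N(u)\ge1$ and $\|t'(u)\|=\sqrt{N(u)}/(2\sqrt u)$, which holds almost everywhere.

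For part 2, the inequality $w(\mu)\ge\mu$ gives $\lambda\ge(1-\gamma)w(\mu)$. The entries of $\lambda-w(\mu)$ sum to zero and are at least $-\gamma\mu$. Hence $\|v-t(\mu)\|^2\le\|\lambda-w(\mu)\|_1\le2\gamma N\mu$.

The first inequality of part 3 follows from $\log x\ge1-1/x$. If $c_i<u$, the corresponding term of $\Gamma_c$ is convex in $c_i\in[0,u]$. At both endpoints it is at most $(\lambda_{ij}-u)^2/\lambda_{ij}+2u$, which gives the second inequality. ∎

### 2.3 The path-following algorithm

A scaling $P=\mathrm{Diag}(P_i)$ belongs to the commutative class if $P_iX_iP_i^T$ and $P_i^{-T}Z_iP_i^{-1}$ commute for each $i$. After multiplying $P_i$ on the left by an orthogonal matrix, we may assume that both are diagonal, with product $\mathrm{Diag}(\lambda_i)$. Let $\mathcal H_P(M)=\frac12(PMP^{-1}+P^{-T}M^TP^T)$. For $r\in\mathbb R^N$ the system
$$\mathcal A\Delta X=0,\qquad \mathcal A^*\Delta\mathbf y+\Delta Z=0,\qquad \mathcal H_P(X\Delta Z+\Delta XZ)=\mathrm{Diag}(r) \tag{2}$$
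has a unique solution, and $\Delta X\bullet\Delta Z=0$. The *Newton step with target $q$* is the full step along this solution for $r=q^2-\lambda$. When $q$ is constant on each block, (2) is the system used in [18].

**The path-following algorithm.** The input is a point $(X^0,\mathbf y^0,Z^0)\in\mathcal N_{-\infty}(\gamma)$, with associated $v^0$ and $\mu^0$, and an accuracy $\varepsilon\in(0,1)$. Put $\nu_\varepsilon=\varepsilon\mu^0$.

1. Choose a *turning level* $\nu\ge\nu_\varepsilon$. Set $\theta=\kappa\sqrt\gamma/50$ and $p=\max(v^0,\kappa t(\nu))$.
2. (Lifting.) If $\nu>\mu^0$, choose $\mu^0=u_0<u_1<\dots<u_{K_1}=\nu$ with $\Lambda(u_{k-1},u_k)\le\theta$, where $K_1=\lceil\Lambda(\mu^0,\nu)/\theta\rceil$. Take Newton steps with targets $\max(v^0,\kappa t(u_k))$, $k=1,\dots,K_1$.
3. (Centering.) Let $K_2=1+\lfloor\pi\|p-t(\nu)\|/(\kappa\theta\sqrt\nu)\rfloor$ and $\phi_k=\pi k/(2K_2)$. Take Newton steps with targets $q(\phi_k)$, $k=1,\dots,K_2$, where
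$$q(\phi)=\big(p^2\cos^2\phi+w(\nu)\sin^2\phi\big)^{1/2}.$$
4. (Descent.) Choose $\nu=u_0>u_1>\dots>u_{K_3}=\nu_\varepsilon$ with $\Lambda(u_k,u_{k-1})\le\theta$, where $K_3=\lceil\Lambda(\nu_\varepsilon,\nu)/\theta\rceil$. Take Newton steps with targets $t(u_k)$, $k=1,\dots,K_3$.

Define
$$\rho(\nu)=\frac{\|v^0-t(\nu)\|}{\sqrt\nu}+\Lambda(\nu_\varepsilon,\nu),\qquad \rho^*=\min_{\nu\ge\nu_\varepsilon}\rho(\nu).$$
These quantities do not involve $\mathcal A$, so the best turning level can be found in advance. Our main theorem is the following.

**Theorem 1** *For any scalings in the commutative class, the algorithm terminates after $\mathcal O(1+\rho(\nu))$ iterations at a point of $\mathcal N_{-\infty}(\gamma)$ with*
$$\mu=\varepsilon\mu^0,\qquad f(X)-f^*\le3\nu_\varepsilon N(\nu_\varepsilon).$$
*If $\nu=\mu^0$, then all iterates lie in $\mathcal N_{-\infty}(\gamma)$, $\mu$ never increases, and the number of iterations is*
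$$\mathcal O\big(\sqrt N+\Lambda(\varepsilon\mu^0,\mu^0)\big).$$
*The implied constants depend only on $\gamma$.*

We give three illustrations. Let $c_{\min}$ be the least positive weight.

- We always have $\Lambda(\varepsilon\mu^0,\mu^0)\le\sqrt N\log(1/\varepsilon)$, and also
$$\Lambda(\varepsilon\mu^0,\mu^0)\le\sqrt{N_0}\log(1/\varepsilon)+\sqrt N\max\{0,\log(\mu^0/c_{\min})\}.$$
- For $N$ scalar blocks with $c_i=(i-1)\mu^0/N$, we have $N(u)\le1+Nu/\mu^0$. The count is then $\mathcal O(\sqrt N+\log(1/\varepsilon))$.
- If $N\mu^0\le c_{\min}$, the choice $\nu=N\mu^0$ and Proposition 1 give $\rho^*\le\sqrt2+\sqrt{N_0}\,(1+\log(N/\varepsilon))$. The size of the logdet blocks then enters only through a logarithm.

### 2.4 Optimality of the bound

Fix the block orders, the weights, and a pair $X^0,Z^0\succ0$ with $\lambda(X^0,Z^0)\ge w(\mu^0)-\gamma\mu^0$. Each subspace $L\subseteq\mathcal E$ defines an instance of (1) by $\ker\mathcal A=L$, $\mathbf b=\mathcal AX^0$ and $C=Z^0$. In every such instance, $(X^0,0,Z^0)\in\mathcal N_{-\infty}(\gamma)$.

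A *Newton-system method* knows the fixed data and learns about $L$ only through queries. A query consists of a matrix $R\in\mathcal E$ and a linear map $\mathcal G:\mathcal E\to\mathcal E$ with $D\bullet\mathcal GD>0$ for all $D\ne0$. The answer is the unique solution of
$$\mathcal G\Delta X+\Delta Z=R,\qquad\Delta X\in L,\quad\Delta Z\in L^\perp. \tag{3}$$
All other computation is free. System (2) has this form, as do the primal and dual Newton systems of barrier methods. Step sizes and neighborhoods are unrestricted, and each corrector counts as one query.

**Theorem 2** *There is an absolute constant $a_0>0$ with the following property. Let $\varepsilon\le(1-\gamma)/1296$ and $\ell=\log(N/\varepsilon)$. Suppose that a deterministic Newton-system method makes at most $K$ queries and, for every $L$, returns a feasible $X$ with $f(X)-f^*\le3\nu_\varepsilon N(\nu_\varepsilon)$. Then*
$$K\ge a_0\,\rho^*\min\Big\{1,\ \frac1\ell+\frac{\rho^*}{n\ell^2}\Big\}.$$
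*In particular, $K\ge a_0\rho^*$ whenever $\rho^*\ge n\ell^2$.*

Some restriction on the range is unavoidable, since $\dim\mathcal E$ queries determine $L$.

### 2.5 The short-step algorithm

The short-step algorithm of [18] starts in $\mathcal N_F(\gamma)$ and uses $\sigma=1-\delta/\sqrt N$ with $\delta\in(0,1]$. It solves (2) with $r=\hat w-\lambda$, where $\hat w_{ij}=c_i$ if $c_i\ge\mu$, and $\hat w_{ij}=\sigma\mu$ otherwise. It then takes the largest step for which the new point lies in $\mathcal N_F(\gamma)$. It stops as soon as $\mu\le\varepsilon\mu^0$ can be reached.

**Theorem 3** *Let $N\ge2$. For any scalings in the commutative class, this algorithm terminates in $\mathcal O(\sqrt N\log(1/\varepsilon)+\log N)$ iterations, with a constant depending only on $\gamma$ and $\delta$. For $\varepsilon\le1/2$ this is $\mathcal O(\sqrt N\log(1/\varepsilon))$.*

### 2.6 Preliminary observations

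The upper bounds rest on the following description of a Newton step in terms of $v$. Its proof is in §7.1.

**Lemma 1** *At an interior point, let $\|h\|\le\tau(v)/4$, and solve (2) with $r=2vh$. Then the full step gives an interior point $(X^+,\mathbf y^+,Z^+)$. After a suitable permutation within each block of $v^+=v(X^+,Z^+)$,*
$$\sum_i\tau_i(v)\,\|v_i^+-v_i-h_i\|\le4\|h\|^2.$$

**Lemma 2** *Let $q$ be ordered, with $d=\|q-v\|\le\tau(v)/5$. The Newton step with target $q$ gives an interior point with*
$$X^+\bullet Z^+=\|q\|^2,\qquad\|v^+-q\|\le\frac{6d^2}{\tau(v)},\qquad\tau_i(v^+)^2\ge\tau_i(q)^2-12d^2\quad(i=1,\dots,n).$$

*Proof:* The first relation follows by taking the trace in (2). Apply Lemma 1 with $h=(q^2-v^2)/(2v)$. We have $v+h=q+(q-v)^2/(2v)$, so
$$v+h\ge q,\qquad\|v+h-q\|\le\frac{d^2}{2\tau(v)},\qquad\|h\|\le1.1d.$$
This gives the second relation, because ordering $v^+$ does not increase its distance from the ordered vector $q$.

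Lemma 1 also gives $\tau_i(v^+)\ge\tau_i(q)-4\|h\|^2/\tau_i(v)$. Hence $\tau_i(v^+)^2\ge\tau_i(q)^2-8\|h\|^2\tau_i(q)/\tau_i(v)$. Since $\tau_i(q)\le1.2\,\tau_i(v)$, the third relation follows. ∎

## 3 Proof of the main theorem

**Lemma 3** *Let $q^0=v^0,q^1,q^2,\dots$ be ordered targets. Let $d_k>0$ satisfy*
$$\|q^k-q^{k-1}\|\le d_k\le\tau(q^{k-1})/50\quad(k\ge1),\qquad d_{k-1}\le2d_k\quad(k\ge2).$$
*Then the successive Newton steps give interior points with*
$$\|v^k-q^k\|\le d_k/2,\qquad X^k\bullet Z^k=\|q^k\|^2,\qquad\tau_i(v^k)^2\ge\tau_i(q^k)^2-48d_k^2.$$

*Proof:* By induction, $\|v^{k-1}-q^{k-1}\|\le d_k$. Hence $\|q^k-v^{k-1}\|\le2d_k$ and $\tau(v^{k-1})\ge49d_k$. Lemma 2 applies and gives the claims, since $24/49<1/2$. ∎

**Proof of Theorem 1.** All targets are ordered. We verify the other hypotheses of Lemma 3 stage by stage.

In the lifting and descent stages, let $d_k=\theta\sqrt{\min(u_{k-1},u_k)}$. By Proposition 1, consecutive levels have ratio at most $\exp\theta$, and $\|t(u_k)-t(u_{k-1})\|\le d_k$. Consecutive targets therefore differ by at most $d_k$. The target at level $u$ has all entries at least $\kappa\sqrt u$, so $d_k\le\tau(q^{k-1})/50$. Because $v^0\ge\kappa t(\mu^0)$, the lifting stage starts at $v^0$ and ends at $p$. If $\nu\le\mu^0$, then $p=v^0$.

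In the centering stage, write $t=t(\nu)$. We have $p\ge\kappa t$, $\|p-t\|\le\|v^0-t\|$ and $q(\phi)\ge\kappa\sqrt\nu$. Since $q(\phi)\ge p\cos\phi$,
$$|q'(\phi)|=\frac{|t^2-p^2|\sin\phi\cos\phi}{q(\phi)}\le\frac2\kappa\,|t-p|\sin\phi .$$
The choice of $K_2$ now gives $\|q(\phi_k)-q(\phi_{k-1})\|\le\theta\sqrt\nu\sin\phi_k$. We take $d_k=\theta\sqrt\nu\sin\phi_k$ if there is no lifting stage, and $d_k=\theta\sqrt\nu$ otherwise. The condition $d_{k-1}\le2d_k$ then holds within each stage and where two stages meet.

Thus Lemma 3 applies throughout, and $K_1+K_2+K_3=\mathcal O(1+\rho(\nu))$.

Consider the last centering step or any descent step. Its target is $t(u)$ for some $u$, and $d_k\le\theta\sqrt u$. Lemma 3 gives $\mu=u$ and
$$\lambda\ge w(u)-48\theta^2u\ge w(u)-\gamma u.$$
So the new point lies in $\mathcal N_{-\infty}(\gamma)$. At the final point, $u=\nu_\varepsilon$ and $\|v-t(u)\|\le\theta\sqrt u/2$. Hence $v\ge t(u)/2$ and $Q_u\le9\|v-t(u)\|^2\le u$. Proposition 1 gives $\Gamma_c\le3uN(u)$.

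Finally let $\nu=\mu^0$. During centering, $\|q(\phi)\|^2=X^0\bullet Z^0$, so $\mu$ stays equal to $\mu^0$. Moreover $q(\phi)^2\ge w(\mu^0)-\gamma\mu^0\cos^2\phi$. By Lemma 3, the $k$-th iterate satisfies
$$\lambda\ge w(\mu^0)-\gamma\mu^0\cos^2\phi_k-48\theta^2\mu^0\sin^2\phi_k\ge w(\mu^0)-\gamma\mu^0 .$$
All iterates therefore lie in $\mathcal N_{-\infty}(\gamma)$. Proposition 1 gives $\rho(\mu^0)\le\sqrt{2N}+\Lambda(\varepsilon\mu^0,\mu^0)$. ∎

The same argument handles an arbitrary interior starting point, such as one computed for other weights.

**Corollary 1** *Start from any interior point, and let $N^0(u)$ be the number of entries of $\lambda(X^0,Z^0)$ less than $u$. For any levels $0<\nu_\varepsilon\le\nu$, a point of $\mathcal N_{-\infty}(\gamma)$ with $\mu=\nu_\varepsilon$ is reached in*
$$\mathcal O\Big(1+\rho(\nu)+\int_0^\nu\sqrt{N^0(u)}\,\frac{du}{u}\Big)$$
*Newton steps.*

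*Proof:* Lift along $\max(v^0,\sqrt u)$, for $u$ from $\tau(v^0)^2$ up to $\nu$, with $N^0$ in place of $N(\cdot)$ in the spacing rule. Next follow the straight segment from $\max(v^0,\sqrt\nu)$ to $t(\nu)$, in steps of length at most $d_k=\theta\sqrt\nu$. This segment has length at most $\|v^0-t(\nu)\|$, and its points have all entries at least $\sqrt\nu$. Finish with the descent stage. Lemma 3 applies as before. ∎

## 4 Proof of the lower bound

We answer the queries without fixing $L$ in advance. Let $U$ and $U'$ be the spans of the matrices $\Delta X$ and $\Delta Z$ returned so far. We keep $U\perp U'$. By uniqueness in (3), every $L$ with $U\subseteq L\subseteq U'^\perp$ is then consistent with all the answers.

A *witness* is a pair $\hat X,\hat Z\succ0$ such that
$$A=X^0-\hat X\perp U',\qquad B=Z^0-\hat Z\perp U.$$
Put $\chi=A\bullet B$, and define
$$\Phi_u(\hat X,\hat Z)=\tfrac12\chi-\Gamma_{w(u)}(\hat X,\hat Z),\qquad F(u)=\sup_{\text{witnesses}}\Phi_u,\qquad\psi(u)=\int_0^u\frac{\sqrt{N(s)}}{2\sqrt s}\,ds .$$
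Note that $\sqrt u\le\psi(u)\le\sqrt{uN(u)}$, and that enlarging $U$ and $U'$ cannot increase $F$.

These notions, and the form of (3), are invariant under the rescaling $X\mapsto PXP^T$, $Z\mapsto P^{-T}ZP^{-1}$ with $P$ block diagonal. Such a rescaling makes any given positive definite pair equal and diagonal.

**Lemma 4** *The following hold.*

1. *The supremum is attained. At a maximizer, $\chi=4Q_u$ and $Q_u\le F(u)\le2Q_u$.*
2. *$|\sqrt{F(u)}-\sqrt{F(u')}|\le|\psi(u)-\psi(u')|$.*
3. *$F(u)\le\frac12\Gamma_{w(u)}(X^0,Z^0)$. If $U=U'=\{0\}$, then $F(u)\ge\frac12\|v^0-t(u)\|^2$.*
4. *Suppose $\sqrt{F(u)}\ge2\psi(u)$. In the instance $L=U'^\perp$, every feasible $X\in X^0+U$ has $f(X)-f^*\ge\frac32\psi(u)^2$.*

*Proof:* Write $w=w(u)$. Up to a constant,
$$\Phi_u=-\tfrac12\big(X^0\bullet\hat Z+\hat X\bullet Z^0+\hat X\bullet\hat Z\big)+\sum_iw_i(\log\det\hat X_i+\log\det\hat Z_i).$$
Since $X^0,Z^0\succ0$, the superlevel sets are compact, locally uniformly in $u$. A maximizer therefore exists, and $F$ is locally Lipschitz. The first-order conditions are
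$$\mathrm{Diag}(w_i\hat X_i^{-1})-\hat Z\in\tfrac12B+U',\qquad\mathrm{Diag}(w_i\hat Z_i^{-1})-\hat X\in\tfrac12A+U.$$
The inner product of the two left sides is $Q_u$. By the relations $A\perp U'$, $B\perp U$ and $U\perp U'$, it also equals $\chi/4$. Hence $F=2Q_u-\Gamma_w$, and Proposition 1 gives part 1.

Let $u$ be a point of differentiability of $F$ that is not a weight. Then $F'(u)=\partial_u\Phi_u=\sum_{c_i<u}\sum_j\log(\lambda_{ij}/u)$, evaluated at a maximizer. The inequality $|\log(x/u)|\le|x-u|/\sqrt{xu}$ and Cauchy-Schwarz give
$$|F'(u)|\le\sqrt{N(u)Q_u/u}\le2\psi'(u)\sqrt{F(u)}.$$
Integrate the resulting bound on the derivative of $\sqrt{F+\eta}$ and let $\eta\downarrow0$. This proves part 2.

For $X\in X^0+U$ and any witness, $(X-\hat X)\bullet(Z^0-\hat Z)=\chi$. The logdet terms cancel in the following sum, so for any weights $w$,
$$\Gamma_w(X,Z^0)+\Gamma_w(\hat X,\hat Z)-\Gamma_w(X,\hat Z)-\Gamma_w(\hat X,Z^0)=\chi. \tag{4}$$
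Taking $X=X^0$ gives $\chi\le\Gamma_w(X^0,Z^0)+\Gamma_w(\hat X,\hat Z)$, and hence the first claim of part 3. For the second, rescale so that $X^0=Z^0=\mathrm{Diag}(v^0)$, and take $\hat X=\hat Z=\mathrm{Diag}(t(u))$.

For part 4, let $0<s<u$ and take a maximizer of $\Phi_s$. Its component $\hat X$ is feasible for $L=U'^\perp$. By (4) with $w=c$, part 1 and Proposition 1,
$$f(X)-f(\hat X)\ge\chi-\Gamma_c(\hat X,\hat Z)\ge3Q_s-2sN\ge\tfrac32F(s)-2sN.$$
Part 2 gives $F(s)\ge\psi(u)^2$. Now let $s\downarrow0$. ∎

The next lemma provides a nearly positive semidefinite matrix of small trace that is orthogonal to a given subspace. Its proof is in §7.2.

**Lemma 5** *There is an absolute constant $a_1>0$ with the following property. Let $\mathcal E'$ be a product of at most $n$ spaces of symmetric matrices, of total order $M$. Let $\mathcal K\subseteq\mathcal E'$ be a subspace of dimension at most $d$, where $d$ is an integer with $1\le d\le a_1(\sqrt M+M/n)$. Then there is $H=Y-D\in\mathcal E'$, orthogonal to $\mathcal K$, with $Y,D\in\mathcal E'$ and*
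$$\|H\|_F=1,\quad Y\succeq0,\quad\mathrm{Tr}\,Y\le2,\quad\|D\|_2\le\frac1{100\sqrt M},\quad\|D\|_F^2\le\frac1{\sqrt M}.$$

**Lemma 6** *Suppose that $\dim U,\dim U'\le k$, that $\sqrt{F(u)}=2\psi(u)$, and that*
$$2k+8\le\tfrac34a_1\big(\sqrt{N(u)}+N(u)/n\big).$$
*Then every query has an answer for which the enlarged spaces are orthogonal and the new function $F_+$ satisfies $\sqrt{F_+(u)}\ge\sqrt{F(u)}-2100\sqrt u$.*

*Proof:* Take a maximizer of $\Phi_u$, and rescale so that $\hat X=\hat Z=V$ is diagonal. Write $s=\sqrt u$. By Lemma 4,
$$Q_u\le F(u)\le4uN(u),\qquad0<\chi\le4F(u).$$
An index $(i,j)$ with $c_i<u$ and diagonal entry of $V$ less than $s/5$ contributes more than $23u$ to $Q_u$. So the indices with $c_i<u$ and diagonal entry at least $s/5$ number $M\ge\frac34N(u)$. Let $\mathcal E'$ consist of the elements of $\mathcal E$ supported on these rows and columns. Put $r=\sqrt{2\chi}$, so that $r\le\sqrt{8F(u)}\le7s\sqrt M$.

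*Choice of a perturbation.* Let $(\mathcal G,R)$ be the query. Define a linear map $\mathcal M:\mathcal E\to U'^\perp$ by the condition $S-\mathcal G\mathcal MS\in U'$. It is well defined because $\mathcal G$ is positive definite.

Apply Lemma 5 three times, projecting the constraints onto $\mathcal E'$ and each time adding the matrices already found. This gives orthonormal $H_1,H_2,H_3\in\mathcal E'$, each of the form described there, and orthogonal to
$$U,\quad U',\quad A,\quad B,\quad V,\quad V^{-1},\quad\mathcal MR,\quad\mathcal MB .$$
Move a pair $(H,H')/r$ continuously along the route
$$(H_1,H_2)\to(H_3,H_2)\to(H_3,H_1)\to(H_2,H_1).$$
On each leg, one component runs through a quarter circle and the other stays fixed. Throughout, $H\perp H'$ and $\|H\|_F=\|H'\|_F=r$. The quantity $(H+H')\bullet\mathcal M(H-H')$ has opposite values at the two ends. Fix a pair at which it vanishes.

*The answer.* Put $W=B+\frac12(H-H')$, which is orthogonal to $U$. Answer the query by solving (3) for $L=(U'+\mathbb RW)^\perp$. This subspace contains $U$, so the enlarged spaces are orthogonal. For some scalar $\xi$ we have
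$$\Delta Z\in U'+\xi W,\qquad\Delta X=\mathcal M(R-\xi W).$$
By the choice of $H$ and $H'$, it follows that $\Delta X\perp H+H'$.

We claim that $(V+H,V+H')$ is a witness for the enlarged spaces. First, $A-H$ is orthogonal to $U'$, and $(A-H)\bullet W=\chi-r^2/2=0$. Hence $A-H\perp\Delta Z$. Second, $B-H'=W-\frac12(H+H')$ is orthogonal to $U$ and to $\Delta X$. Positive definiteness is verified next.

*The loss.* The perturbation changes neither $\chi$ nor $\hat X\bullet\hat Z$. The matrix $H/r$ is a nonnegative combination of two of the $H_j$, with coefficients summing to at most $\sqrt2$. Thus $H=Y-D$ with
$$Y\succeq0,\qquad\mathrm{Tr}\,Y\le3r,\qquad\|D\|_2\le s/10,\qquad\|D\|_F^2\le14sr .$$
Let $\tilde D=V^{-1/2}DV^{-1/2}$. Then $\|\tilde D\|_2\le1/2$ and $\|\tilde D\|_F^2\le350r/s$. Since $H\perp V^{-1}$, we also have $\mathrm{Tr}\,\tilde D=V^{-1}\bullet Y\le15r/s$. Therefore $V+H\succ0$, and
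$$\log\det(V+H)-\log\det V\ge\log\det(I-\tilde D)\ge-\mathrm{Tr}\,\tilde D-\|\tilde D\|_F^2\ge-365r/s .$$
The same holds for $H'$. Every block affected has $w(u)_{ij}=s^2$, so
$$F_+(u)\ge F(u)-730sr\ge F(u)-2100s\sqrt{F(u)}.$$
Since $0\le F_+(u)\le F(u)$, we have $\sqrt{F_+(u)}\ge F_+(u)/\sqrt{F(u)}$, and the lemma follows. ∎

**Proof of Theorem 2.** Let $F_k$ denote the function $F$ after $k$ queries.

*The initial level.* At $u=(1-\gamma)\mu^0/16$ we have $v^0\ge4\sqrt u$. Lemma 4 then gives $\sqrt{F_0(u)}\ge3\sqrt{uN(u)/2}\ge2\psi(u)$.

On the other hand, with $w=w(\mu^0)$ and $\lambda=\lambda(X^0,Z^0)$,
$$\Gamma_w(X^0,Z^0)=\sum w\log(w/\lambda)\le\sum\frac w\lambda(w-\lambda)\le\frac{\gamma N\mu^0}{1-\gamma}.$$
At $u=N\mu^0/(1-\gamma)$, Lemma 4 therefore gives $\sqrt{F_0(u)}\le\sqrt u+\psi(u)\le2\psi(u)$.

By continuity and the assumption on $\varepsilon$, there is a level $\nu_0$ with
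$$\sqrt{F_0(\nu_0)}=2\psi(\nu_0),\qquad\nu_0\ge81\nu_\varepsilon,\qquad\log(\nu_0/\nu_\varepsilon)\le2\ell.$$
Put $\Lambda_0=\Lambda(9\nu_\varepsilon,\nu_0)$. Since $N(\cdot)$ is nondecreasing, $\Lambda(\nu_\varepsilon,\nu_0)\le2\Lambda_0$. Also
$$\frac{\psi(\nu_0)}{\sqrt{\nu_0}}\le\frac{\sqrt{N(\nu_\varepsilon)}}9+\frac12\Lambda(\nu_\varepsilon,\nu_0)\le\Lambda(\nu_\varepsilon,\nu_0).$$
Lemma 4 gives $\|v^0-t(\nu_0)\|\le2\sqrt2\,\psi(\nu_0)$. Hence $\rho^*\le\rho(\nu_0)\le8\Lambda_0$.

Choose $\bar\nu$ with $\Lambda(9\nu_\varepsilon,\bar\nu)=\Lambda(\bar\nu,\nu_0)=\Lambda_0/2$, and let $\bar M=N(\bar\nu)$. Then $\Lambda_0/2\le2\ell\sqrt{\bar M}$, so $\sqrt{\bar M}\ge\rho^*/(32\ell)$. It therefore suffices to derive a contradiction from
$$K\le a_2\min\{\Lambda_0,\ \sqrt{\bar M}+\bar M/n\}, \tag{5}$$
where $a_2>0$ is a sufficiently small absolute constant.

*The answers.* We maintain levels $\nu_k\le\nu_0$ with
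$$\sqrt{F_k(\nu_k)}=2\psi(\nu_k),\qquad\Lambda(\nu_k,\nu_0)\le8400k.$$
By (5) we may assume $8400K\le\Lambda_0/2$, so that $\nu_k\ge\bar\nu$ for $k\le K$.

Suppose a further query is made, so that $k<K$. Then $K\ge1$, and (5) implies both $\sqrt{\bar M}\ge8400$ and the dimension hypothesis of Lemma 6 at $u=\nu_k$. Answer the query as in that lemma.

Define $u'\ge\bar\nu$ by $\Lambda(u',\nu_k)=8400$. Then $\log(\nu_k/u')\le1$, so
$$\psi(\nu_k)-\psi(u')\ge4200\sqrt{u'}\ge2100\sqrt{\nu_k}.$$
By Lemmas 6 and 4,
$$\sqrt{F_{k+1}(u')}\ge2\psi(\nu_k)-2100\sqrt{\nu_k}-\big(\psi(\nu_k)-\psi(u')\big)\ge2\psi(u').$$
Also $\sqrt{F_{k+1}(\nu_k)}\le2\psi(\nu_k)$. By continuity, a suitable $\nu_{k+1}\in[u',\nu_k]$ exists.

*The output.* When the method stops, the current level is at least $9\nu_\varepsilon$. The output $X$ must be feasible for the consistent instance $L=U$, so $X\in X^0+U$. The instance $L=U'^\perp$ is consistent as well, and there Lemma 4 gives
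$$f(X)-f^*\ge\tfrac32\psi(9\nu_\varepsilon)^2\ge6\nu_\varepsilon N(\nu_\varepsilon).$$
This contradicts the required accuracy. ∎

## 5 Proof of the short-step bound

The difficulty noted in [18] is that $\mu$ may pass many weights in one step. We show that a step can be cut short only after $N(\mu)$ has fallen by a fixed fraction.

**Proof of Theorem 3.** Fix an iterate in $\mathcal N_F(\gamma)$, and let $M=N(\mu)$ and $r=\hat w-\lambda$. Then $\|r\|\le2\mu$ and $\tau(v)\ge\kappa\sqrt\mu$. In block $i$, all entries of $v$ are at most $\sqrt2\,\tau_i(v)/\kappa$.

For $\alpha\le\kappa^2/4$, Lemma 1 applies to the step of size $\alpha$, with $h=\alpha r/(2v)$ and $\|h\|\le\alpha\sqrt\mu/\kappa$. Write $\lambda(\alpha)=(v^+)^2$, and use the identities
$$(v^+)^2-(v+h)^2=(v^+-v-h)(v^++v+h),\qquad(v+h)^2=\lambda+\alpha r+h^2.$$
In block $i$, the entries of $v^++v+h$ are $\mathcal O(\tau_i(v)/\kappa)$. Hence, after a permutation within blocks,
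$$\|\lambda(\alpha)-\lambda-\alpha r\|\le C_\gamma\alpha^2\mu, \tag{6}$$
where $C_\gamma$ depends only on $\gamma$.

Put $w^\alpha=(1-\alpha)w(\mu)+\alpha\hat w$. Then $\lambda+\alpha r=(1-\alpha)(\lambda-w(\mu))+w^\alpha$. The new gap $\mu_\alpha$ is determined by $\sum w(\mu_\alpha)=\sum w^\alpha$, that is, by
$$\int_{\mu_\alpha}^\mu N(u)\,du=\frac{\alpha\delta\mu M}{\sqrt N}. \tag{7}$$
Thus $\mu_\alpha$ decreases with $\alpha$, and $\mu_\alpha\le(1-\alpha\delta/\sqrt N)\mu$.

Let $\eta=\gamma^2/100$ and $\bar u=\inf\{u>0:N(u)>(1-\eta)M\}$. Since $N(\cdot)$ is a left-continuous step function, $\bar u<\mu$. For the same reason, $N(\bar u)\le(1-\eta)M$ if $\bar u>0$. As long as $\mu_\alpha\ge\bar u$, (7) gives
$$\mu-\mu_\alpha\le\frac{\alpha\mu}{(1-\eta)\sqrt N}\le0.72\,\alpha\mu .$$

Consider the vector $w(\mu_\alpha)-w^\alpha$. It vanishes where $c_i\ge\mu$. On the other $M$ coordinates it has mean zero and differs from $\max(c_i-\mu_\alpha,0)$ by a constant. The latter vector has at most $\eta M$ nonzero entries, each at most $\mu-\mu_\alpha$. Subtracting the mean does not increase the norm, so
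$$\|w(\mu_\alpha)-w^\alpha\|\le\sqrt{\eta M}\,(\mu-\mu_\alpha)\le0.11\,\gamma\alpha\mu .$$

Let $\alpha_0=\min\{\kappa^2/4,\gamma/(6C_\gamma)\}$. If $\alpha\le\alpha_0$ and $\mu_\alpha\ge\bar u$, then (6) gives
$$\|\lambda(\alpha)-w(\mu_\alpha)\|\le(1-0.89\alpha)\gamma\mu+C_\gamma\alpha^2\mu\le(1-0.72\alpha)\gamma\mu\le\gamma\mu_\alpha ,$$
so the step is admissible. Each iteration is therefore of one of two kinds.

1. The step is at least $\alpha_0$, and $\mu$ falls by the factor $1-\alpha_0\delta/\sqrt N$.
2. The new gap is at most $\bar u>0$, and $N(\mu)$ falls by the factor $1-\eta$.

Neither $\mu$ nor $N(\mu)$ ever increases, and $1\le N(\mu)\le N$. So the second kind occurs $\mathcal O(\log N)$ times, and the theorem follows. ∎

## 6 Concluding remark

We have replaced the bound of [18] by one that depends on the distribution of the weights, and shown that its refinement $\rho^*$ is optimal in the range given in Theorem 2. The lower bound says nothing about randomized methods or about methods that read the entries of $\mathcal A$. When $\rho^*<n\log^2(N/\varepsilon)$, which includes problems with only scalar blocks, our two bounds may differ by a factor $\log(N/\varepsilon)$. We have also not determined whether the additional integral in Corollary 1 is necessary.

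## 7 Appendix

### 7.1 Proof of Lemma 1

Rescale by $P$, so that $X=\mathrm{Diag}(x)$, $Z=\mathrm{Diag}(z)$ and $V=X^{1/2}Z^{1/2}=\mathrm{Diag}(v)$. Define $S,S'\in\mathcal E$ by
$$\Delta X=SX+XS,\qquad\Delta Z=S'Z+ZS'.$$
In this subsection $j$ and $k$ run over $1,\dots,N$. The last equation of (2) reads
$$\tfrac12(x_j+x_k)(z_j+z_k)(S+S')_{jk}=2v_jh_j\delta_{jk}.$$
Thus $B=Z^{1/2}SX^{1/2}$ and $B'=Z^{1/2}S'X^{1/2}$ satisfy $B+B'=\mathrm{Diag}(h)$. The relation $\Delta X\bullet\Delta Z=0$ becomes
$$4\sum_jB_{jj}B'_{jj}=\sum_{j\ne k}(x_j+x_k)(z_j+z_k)S_{jk}^2\ge\sum_{j\ne k}(z_jx_k+z_kx_j)S_{jk}^2=\sum_{j\ne k}\big(B_{jk}^2+B_{jk}'^2\big).$$
Consequently
$$\|B\|_F^2+\|B'\|_F^2\le\sum_j\big(h_j^2+2B_{jj}B'_{jj}\big)\le\tfrac32\|h\|^2. \tag{8}$$

Now work in one block and drop its index. Let $\tau$ be its least entry of $v$, and let $b=\|B\|_F$ and $b'=\|B'\|_F$. By (8), $b,b'\le\tau/3$. Put
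$$T=(I+S)X^{1/2},\qquad T'=(I+S')Z^{1/2}.$$
These matrices are invertible, because $Z^{1/2}T=V+B$ and $X^{1/2}T'=V+B'^T$. Let
$$E=(V+B)^{-1}B,\qquad E'=(V+B'^T)^{-1}B'^T.$$
Then $\|E\|_2\le3b/(2\tau)\le\frac12$ and $\|E'\|_2\le3b'/(2\tau)\le\frac12$. Since $TE=SX^{1/2}$ and $T'E'=S'Z^{1/2}$,
$$X^+=TT^T-SXS=T(I-EE^T)T^T\succ0,\qquad Z^+=T'(I-E'E'^T)T'^T\succ0 .$$

Let $J=(I-EE^T)^{1/2}$ and $J'=(I-E'E'^T)^{1/2}$. The entries of $v^+$ are the singular values of $J'MJ$, where
$$M=T'^TT=(V+B')V^{-1}(V+B)=V+\mathrm{Diag}(h)+B'V^{-1}B .$$
We have $ME=(I+B'V^{-1})B$ and $E'^TM=B'(I+V^{-1}B)$. Their Frobenius norms are at most $4b/3$ and $4b'/3$, respectively. Also $I-J=EE^T(I+J)^{-1}$ and $I-J'=(I+J')^{-1}E'E'^T$. Hence
$$\|J'MJ-M\|_F\le\|ME\|_F\|E\|_2+\|E'\|_2\|E'^TM\|_F\le\frac{2(b^2+b'^2)}\tau .$$
Adding $\|B'V^{-1}B\|_F\le bb'/\tau$, we obtain
$$\|J'MJ-\mathrm{Diag}(v+h)\|_F\le\frac{5(b^2+b'^2)}{2\tau}.$$

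By Mirsky's inequality [6], the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Apply this, multiply by $\tau$, sum over the blocks and use (8). The result is the lemma, with constant $15/4$. ∎

### 7.2 Proof of Lemma 5

Let $\eta=1/200$ and $a_1=\eta^2/64$. It suffices to find a unit vector $x$ supported in one block, and $D\in\mathcal E'$, such that
$$xx^T-D\perp\mathcal K,\qquad\|D\|_2\le\eta/\sqrt M,\qquad\|D\|_F^2\le\eta/\sqrt M. \tag{9}$$
Indeed, then $\|xx^T-D\|_F\ge1/2$, and we normalize.

*Case 1: $d\le\eta\sqrt M/4$.* We use the following fact about volumetric spanners; the determinant argument is of the kind used in [1]. Any finite family of more than $2d$ vectors in $\mathbb R^d$ has a subfamily of $2d$ vectors that represents each remaining vector with a coefficient vector of Euclidean norm at most $1$.

To prove it, work in the span of the family, of dimension $d'\le d$. Choose the subfamily to maximize $\det G$, where $G=\sum g_jg_j^T$. For a remaining vector $g$, let $G'=G+gg^T$ and $\zeta=g^TG^{-1}g$. Summing over the $2d+1$ vectors $g'$ that make up $G'$ gives
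$$(2d+1)\det G\ge\sum_{g'}\det(G'-g'g'^T)=(2d+1-d')(1+\zeta)\det G.$$
Hence $\zeta\le1$. The coefficients $g_j^TG^{-1}g$ represent $g$ and have squared norm $\zeta$, which proves the fact.

Let $g_j\in\mathbb R^d$ list the $j$-th diagonal entries of $d$ matrices spanning $\mathcal K$. Remove such a subfamily from $g_1,\dots,g_M$ repeatedly, $J=\lfloor(M-1)/(2d)\rfloor\ge M/(4d)$ times in all. Some vector $g_{j_0}$ remains. Averaging its $J$ representations, which have disjoint supports, gives
$$g_{j_0}=\sum_j\xi_jg_j,\qquad\|\xi\|_\infty\le1/J,\qquad\|\xi\|^2\le1/J .$$
Since $1/J\le\eta/\sqrt M$, (9) holds with $x$ the $j_0$-th unit vector and $D=\mathrm{Diag}(\xi)$.

*Case 2: $d>\eta\sqrt M/4$.* Here $a_1\sqrt M\le d/2$. Therefore $d\le2a_1M/n$, and $n/M\le8a_1/(\eta\sqrt M)$.

Let $m_i$ be the block orders of $\mathcal E'$. Take an orthonormal basis of $\mathcal K$, and let $d_i$ be the sum of the squared Frobenius norms of the $i$-th blocks of its elements. Then $\sum_id_i\le d$. The blocks with $m_i\ge M/(2n)$ have total order at least $M/2$, so one of them satisfies $d_i\le2dm_i/M$.

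Let $x$ have independent uniform entries $\pm m_i^{-1/2}$ in that block, and let $I_i$ be the identity of that block. For symmetric $S$, the mean square of $S\bullet(xx^T-I_i/m_i)$ is at most $2\|S_i\|_F^2/m_i^2$. So for some $x$, the orthogonal projection $D'$ of $xx^T-I_i/m_i$ onto $\mathcal K$ satisfies
$$\|D'\|_F^2\le\frac{2d_i}{m_i^2}\le\frac{8dn}{M^2}\le\frac{16a_1}M=\frac{\eta^2}{4M}.$$
Also $1/m_i\le2n/M\le\eta/(4\sqrt M)$. Thus (9) holds with $D=I_i/m_i+D'$. ∎
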